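# When Gradient Modification Is Necessary in Heavy-Tailed Nonconvex Stochastic Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the gradient noise has only a finite $p$-th moment, with $p\in(1,2)$, and let $q=p/(p-1)$. On nonconvex-strongly-concave problems, stochastic gradient descent ascent (SGDA) finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-2q})$ samples. Clipping and normalization reduce this to the optimal $\mathcal O(\epsilon^{-q-2})$. Earlier lower bounds explain the gap only for particular algorithms.

We prove polynomial separations for *every linear method*, meaning every method that combines past stochastic gradients with predetermined coefficients. Under the standard moment assumption, such a method needs $\Omega(\epsilon^{-2q})$ samples if the gradients along its trajectory are to stay bounded, even when only one player is linear. It needs $\Omega(\epsilon^{-q-4p/(3p-2)})$ samples to make the mean squared gradient small. If the moment bound is assumed only where the gradient is bounded, it needs $\Omega(\epsilon^{-2q})$ samples to output even one stationary point. SGDA attains the first and third bounds, and a nonlinear variant meets all three requirements with $\mathcal O(\epsilon^{-q-2})$ samples.

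## 1 Introduction

We consider the problem
$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y), \tag{1.1}
$$
where $f$ is smooth, possibly nonconvex in $x$, and strongly concave in $y$ (the NC-SC setting). The goal is a point where $\Phi(x)=\max_y f(x,y)$ has gradient norm at most $\epsilon$. Gradients are observed with unbiased noise that has a finite $p$-th moment. Throughout, $q=p/(p-1)$.

Zhu, Xu and Ji [17] showed that plain SGDA solves (1.1) with $\mathcal O(\epsilon^{-2q})$ samples. They also gave normalized methods with the optimal complexity $\mathcal O(\epsilon^{-q-2})$, and they conjectured that the exponent $2q$ cannot be improved for SGDA.

A lower bound for SGDA alone would leave the role of gradient modification unclear. Momentum, extrapolation, nested proximal loops and averaging all leave the gradients unmodified, and one of them might close the gap. We therefore ask:

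> *Q: Is there a loss that every method with unmodified gradients must pay, however it is designed and tuned?*

### 1.1 Contributions

We call a player *linear* if each of its iterates is a predetermined linear combination of its past stochastic gradients. The coefficients may have any sign and size, may be random, and may be tuned to the hard instance. Our results hold at constant confidence.

- *Under the noise assumption of [17]:*
  - Suppose that either player is linear and that the method reaches an $\epsilon$-stationary point within $N$ queries. Then it also visits a point with gradient norm $\Omega(\epsilon^{-2}N^{-1/q})$ (Theorem 3.1). Hence **both players must modify their gradients to attain the optimal complexity with bounded gradients.**
  - In the mean-square measure used to analyze SGDA in [17], **no method with a linear min-player attains the optimal exponent**, for any $p<2$ (Theorem 3.2).
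- *When the noise may grow where the gradient is large,* the separation holds for the output alone (Theorem 3.3). Polynomial growth of high enough degree suffices. If the moment bound is only local, then **SGDA has the best exponent among all linear methods** (Corollary 4.2).

| Requirement | Noise | Any linear method | SGDA | With modification |
|---|---|---|---|---|
| Stationary point, bounded gradients | uniform bound | $\Omega(\epsilon^{-2q})$ | $\mathcal O(\epsilon^{-2q})$ | $\mathcal O(\epsilon^{-q-2})$ |
| Mean squared gradient $\le\epsilon^2$ | uniform bound | $\Omega(\epsilon^{-q-\frac{4p}{3p-2}})$ | $\mathcal O(\epsilon^{-2q})$ | $\mathcal O(\epsilon^{-q-2})$ |
| Stationary output | growth of degree $k$ | $\widetilde\Omega(\epsilon^{-2q(1-1/k)})$ | $\mathcal O(\epsilon^{-2q})$ | $\mathcal O(\epsilon^{-q-2})$ |
| Stationary output | local bound | $\Omega(\epsilon^{-2q})$ | $\mathcal O(\epsilon^{-2q})$ | $\mathcal O(\epsilon^{-q-2})$ |

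*Table 1: Sample complexities proved here, with all parameters except $\epsilon$ fixed.*

We do not prove a separation when the noise bound is uniform and only the output is judged.

### 1.2 Related Work

**Stochastic min-max optimization under heavy-tailed noise.** Clipped descent ascent is analyzed in [5], and normalized descent ascent in [17]. The lower bound $\Omega(\epsilon^{-q-2})$ for zero-respecting methods is from [11, 14, 17]. Under bounded variance, recent work determines the dependence on the condition number [15, 16] and gives a lower bound specific to SGDA on nonconvex-PŁ games [6].

**Classic stochastic gradient methods under heavy-tailed noise.** The closest work is by Fatkhullin, Hübler and Lan [4]. They prove $\Omega(\epsilon^{-2q})$ for nonconvex SGD with deterministic non-increasing step sizes. They also treat all fixed-coefficient methods on convex problems, where the loss they establish concerns the confidence level. Related confidence lower bounds appear in [5, 13]. Liu [10] proves the rate $\epsilon^{-2q}$ for SGD with and without momentum. To our knowledge, no separation in the exponent of $\epsilon$ was known for the whole linear class.

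**Borrowed tools.** Our objectives are variants of the zero-chains of [3], and Theorem 3.2 uses the Bernoulli masking of [1]. Lower bounds for predetermined coefficients were studied in the deterministic setting in [2]. Lemma A.2 is the loop transformation of control theory. The upper bounds use the potential $2\Phi-f$, as in [17], and the median selection of [7, 12].

## 2 Preliminaries

**Notations.** We write $z=(x,y)$ and $\kappa=L/\mu$. Norms are Euclidean, and $u[j]$ is the $j$-th coordinate of $u$. The constant $c>0$ and the constants in $\lesssim$ depend only on $p\in(1,2]$. A point is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$. Define
$$
V(x,y)=\big(\Phi(x)-\inf\Phi\big)+\big(\Phi(x)-f(x,y)\big).
$$

**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-strongly concave in $y$. The initial point satisfies $V(z_1)\le\Lambda$.

Under this assumption $\Phi$ is $2\kappa L$-smooth and $\nabla\Phi(x)=\nabla_xf(x,y^\star(x))$, where $y^\star(x)$ is the maximizer [9]. We set
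$$
\tau=L\Lambda/\epsilon^2
$$
and assume that $\tau$ exceeds a large enough numerical constant.

**Assumption 2 (noise of degree $k\in[0,\infty]$).** Each query at a point $z$ draws a fresh sample and returns $g=(g_x,g_y)$ with $\mathbb E g=\nabla f(z)$ and
$$
\big(\mathbb E\|g-\nabla f(z)\|^p\big)^{1/p}\le\sigma\max\{1,\|\nabla f(z)\|/G\}^k .
$$

The case $k=0$ is the assumption of [17], up to a factor of two in $\sigma$. The case $k=\infty$ requires the bound $\sigma$ only where $\|\nabla f\|\le G$. Local assumptions of this kind are used in the analysis of clipping [13].

**Definition 2.1.** A method queries $z_1,\dots,z_N$ and receives $g_1,\dots,g_N$. Its output counts as one of the queries. The min-player is *linear* if
$$
x_t=x_1-\sum_{s<t}A_{ts}\,g_{x,s}\qquad(t\le N),
$$
where the real array $(A_{ts})$ may be random but is independent of the oracle's randomness. A linear max-player is defined in the same way, with the opposite sign. The min-player is *zero-respecting* if $x_t[j]=x_1[j]$ unless $g_{x,s}[j]\neq0$ for some $s<t$.

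Both players are linear in simultaneous or alternating SGDA with any predetermined step sizes and batch sizes. The same is true of momentum, extragradient, optimistic, anchored and smoothed methods, and of proximal-point schemes built from these with fixed loop lengths. The class allows auxiliary queries, parallel copies and unlimited memory.

## 3 Lower bounds for linear methods

In each theorem the problem depends on the parameters and on the budget $N$, but not on the method. When the min-player is linear, the max-player is unrestricted.

### 3.1 Uniformly bounded moments

**Theorem 3.1.** *There is a problem satisfying Assumptions 1 and 2 with $k=0$ on which every method with a linear min-player satisfies, with probability at least $9/10$,*
$$
\min_{t\le N}\|\nabla\Phi(x_t)\|\le\epsilon
\quad\Longrightarrow\quad
\max_{t\le N}\|\nabla f(z_t)\|\ \ge\ \frac{c\,\sigma\tau}{N^{1/q}} . \tag{3.1}
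$$
*The same lower bound holds for $\max_t\|\nabla\Phi(x_t)\|$.*

*If $\kappa$ exceeds a numerical constant, there is a second such problem on which (3.1) holds, with the same probability, for every method with a linear max-player and a zero-respecting min-player.*

Keeping all gradients below $G$ therefore costs $N\gtrsim(\sigma\tau/G)^q$ samples. At the optimal budget $N\asymp\tau(\sigma/\epsilon)^q$, the gradient must reach order $\epsilon\tau^{1/p}$. For $p<2$ this diverges as $\epsilon\to0$. The second part shows that strong concavity does not protect the max-player from this effect.

The next theorem shows that these excursions are large enough to spoil averaged measures.

**Theorem 3.2.** *Let $m\in[1,\infty)$ and suppose that*
$$
N\le c\,(\sigma/\epsilon)^q\,\tau^{\frac{qm}{q+m}} .
$$
*There is a problem satisfying Assumptions 1 and 2 with $k=0$ on which every method with a linear min-player has*
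$$
\frac1N\sum_{t=1}^N\|\nabla\Phi(x_t)\|^m>\epsilon^m
$$
*with probability at least $9/10$.*

The exponent of $\tau$ exceeds one exactly when $m>p$. For $m=2$ the theorem gives $\Omega(\epsilon^{-q-4p/(3p-2)})$. By Markov's inequality, this bound also applies to the criterion $\mathbb E[(\frac1N\sum_t\|\nabla\Phi(x_t)\|^2)^{p/2}]\le\epsilon^p$ established for SGDA in [17].

**Remark 3.1.** Consider a method that runs $T$ iterations with equal batch sizes. If its mean squared gradient is at most $\epsilon^2$, then $\max_t\|\nabla\Phi(x_t)\|\le\epsilon\sqrt T$. Theorem 3.1 then gives the full bound $\Omega(\epsilon^{-2q})$ for every such linear method with $T=\mathcal O(\epsilon^{-2})$, which is the iteration count in [17].

### 3.2 Noise that grows with the gradient

If the noise is larger at points with large gradients, a linear method cannot recover from an excursion. Let $\ell_N=\ln(100N^2)$.

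**Theorem 3.3.** *Let $k\in[1,\infty)$ and $G>\epsilon$. There is a problem satisfying Assumptions 1 and 2 with degree $k$ on which the following statements hold for every method with a linear min-player.*

*(a) Suppose that the output index is independent of the oracle's randomness and that*
$$
N\,\ell_N^{\,q/k}\le c\,\big(\sigma\tau^{1-1/k}/G\big)^q .
$$
*Then, with probability at least $9/10$, the output is not $\epsilon$-stationary.*

*(b) Suppose that the same inequality holds with $\ell_N^{\,q}$ in place of $\ell_N^{\,q/k}$. Then, with probability at least $9/10$, no query is $\epsilon$-stationary.*

The exponent $2q(1-1/k)$ exceeds $q+2$ whenever $k>2p/(2-p)$. By part (b), selecting the best iterate afterwards can improve this bound only by a logarithmic factor.

The constant $c$ does not depend on $k$, and an oracle of finite degree also has degree $\infty$. Taking $k$ large enough gives the following corollary.

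**Corollary 3.4.** *Under Assumption 2 with $k=\infty$, a method as in Theorem 3.3(a) that succeeds with probability greater than $1/10$ on every problem needs*
$$
N\ \ge\ c\left(\frac{\sigma L\Lambda}{G\epsilon^2}\right)^{q}.
$$

**Comparison with related work.** Sadiev et al. [13, Theorem 3.1, Case 1] assume the moment bound on a neighborhood of a sublevel set, where the gradient norm is at most $3\sqrt{L\Lambda}$. They obtain $\widetilde{\mathcal O}((\sigma\sqrt{L\Lambda}/\epsilon^2)^q)$ for clipped SGD. Our instance is a minimization problem with a decoupled max-player, so Corollary 3.4 applies in their model. It shows that no linear method improves on that order.

### 3.3 Proof sketches of Theorems 3.1–3.3

The main difficulty is feedback: a linear method can use later gradients to cancel an earlier outlier. We handle it by writing the gradient as $x-r$, where $r$ is a bounded nonlinear response, and absorbing the term $x$ into the coefficients. One matrix $H$ then governs two blocks of coordinates:
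$$
u_t=\sum_{s<t}H_{ts}r_s,\qquad w_t=\sum_{s<t}H_{ts}\xi_s .
$$
The block $u$ contains a chain with $n\asymp\tau$ links. The block $w$ receives only the noise $\xi_s$.

**Large coefficients.** Crossing one link forces a row of $H$ to have constant $\ell_1$-mass on the queries made since the previous link. These time intervals are disjoint, so the total mass is of order $n$. Noise with a truncated Cauchy tail converts mass $n$ into a displacement of order $n\sigma N^{-1/q}$, however the mass is distributed. This gives Theorem 3.1. For Theorem 3.2, masking forces about $(\sigma/\epsilon)^q$ such rows per link.

**Persistence.** Every advanced query has constant coefficient mass on queries that are at most one link behind it. When the noise grows with $\|w_s\|$, this gives a recursion $v_t\ge\sum_sP_{ts}v_s^k$ for the rescaled sizes $v_t\propto\|w_t\|$, where each row of $P$ sums to one. Linearizing at $v=1$ produces, for each link, a probability vector on the queries at that link. One large enough outlier relative to any of these $n$ vectors forces $v\ge1$ at the output.

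## 4 Upper bounds with and without modification

The rates below are of known type [5, 17]. We prove them because the comparison needs one algorithm that meets all the requirements of Section 3 under the weakest noise assumption.

**Algorithm 1.** For $t=1,\dots,T$, form an estimate $\widehat g_t$ of $\nabla f(z_t)$ and update
$$
x_{t+1}=x_t-\frac{\widehat g_{x,t}}{9\kappa^2L},\qquad y_{t+1}=y_t+\frac{\widehat g_{y,t}}{L}.
$$

- *Case I (SGDA).* The estimate is the mean of $B$ samples.
- *Case II (modified).* Compute five independent means of $B$ samples each. For each mean, find the smallest closed ball centered at it that contains at least three of the five. Return a mean with the smallest radius.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold with any $k\le\infty$ and with $G^2\ge12\kappa L\Lambda$. Let $T=\lceil720\kappa^2\tau\rceil$. For a suitable batch size, with probability at least $9/10$,*
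$$
\max_{t\le T}\|\nabla f(z_t)\|^2\le12\kappa L\Lambda
\qquad\text{and}\qquad
\frac1T\sum_{t=1}^T\|\nabla\Phi(x_t)\|^2\le\frac{\epsilon^2}{10}.
$$
*The number of samples satisfies*
$$
N\lesssim\kappa^2\tau+\big(\kappa^2\sqrt\tau\,\sigma/\epsilon\big)^q\ \text{ in Case I},
\qquad
N\lesssim\kappa^2\tau\big(1+(\kappa\sigma/\epsilon)^q\big)\ \text{ in Case II}.
$$
*In particular, a uniformly chosen iterate is $\epsilon$-stationary with probability at least $4/5$.*

The proof is in Appendix B. Together with Section 3 and the general lower bound of [11, 14, 17], the theorem gives the following.

**Corollary 4.2.** *Fix $p,L,\mu,\Lambda,\sigma$ and $G\ge\sqrt{12\kappa L\Lambda}$. Consider either of two tasks, each with success probability $4/5$:*

1. *with $k=0$, output an $\epsilon$-stationary point while keeping $\|\nabla f(z_t)\|\le G$;*
2. *with $k=\infty$, output an $\epsilon$-stationary point.*

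*As $\epsilon\to0$, the best complexity of a linear method with an output index independent of the oracle is $\Theta(\epsilon^{-\frac{2p}{p-1}})$. The best complexity of a zero-respecting method is $\Theta(\epsilon^{-\frac{3p-2}{p-1}})$.*

## 5 Conclusion and Future work

For both tasks in Corollary 4.2, the suboptimal exponent of SGDA is shared by every method with unmodified gradients. Modification removes it, improving the complexity by a factor of order $\epsilon^{-(2-p)/(p-1)}$.

Several questions remain. The exponents in Theorem 3.2, and in Theorem 3.3 for finite $k$, are not matched by upper bounds. We have not optimized the dependence on $\kappa$. Our class also excludes matrix-valued coefficients and the reuse of one sample at several points. Finally, when $k=0$ and only the output is judged, our results allow a fast linear method that makes large excursions and then repairs them.

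## A Missing proofs in Section 3

### A.1 The hard instances

Fix nondecreasing $C^\infty$ functions $\psi,\chi:\mathbb R\to\mathbb R$ such that:

- $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$;
- $\chi'$ has compact support, $\chi'=1$ on $[-1,1]$, $|\chi''|\le1/2$, and $\inf\chi=0$.

Put $\bar\chi=\chi-\sup\chi\le0$. Note that
$$
\chi'(t)-t\ge1/2\qquad\text{for all }t\le1/2. \tag{A.1}
$$
Fix $D\ge1$ with $\sup\chi\cdot\max\{\|\psi'\|_\infty,\|\psi''\|_\infty\}\le D/4$. Let $u,v\in\mathbb R^n$ and $w\in\mathbb R^d$, where $d=50N^2$, and use the convention $u[0]=v[0]=1$. Both instances start at $z_1=0$.

*Instance I* has $x=(u,w)$ and $y\in\mathbb R$:
$$
f=\tfrac12\|x\|^2-\sum_{j=1}^n\psi(u[j-1])\chi(u[j])-\tfrac{C_1}2y^2 .
$$
*Instance II* has $x=u$ and $y=(v,w)$:
$$
f=\tfrac12\|u\|^2-\sum_{j=1}^n\psi(v[j-1])\chi(u[j])+D\sum_{j=1}^n\psi(u[j])\bar\chi(v[j])-\tfrac D2\|y\|^2 .
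$$
Each row of either Hessian has at most three nonzero entries, and these are uniformly bounded. We can therefore choose a numerical constant $C_1$ for which both functions are $C_1$-smooth.

**Lemma A.1.** *Instance I is $C_1$-strongly concave in $y$, and Instance II is $D/4$-strongly concave in $y$. In both instances, $V(0)\le C_2n$ for a numerical constant $C_2$, and $\|\nabla\Phi(x)\|\ge1/2$ whenever $u[n]<1/2$.*

**Proof.** Strong concavity is immediate for Instance I. Instance II is separable in the coordinates of $y$, and its second derivative in $v[j]$ is at most $D/4+D/2-D=-D/4$.

In both instances, $\Phi(0)\le0$, $f(0)=-\chi(0)$, and $\Phi(x)\ge f(x,0)\ge-Cn$ for a numerical constant $C$. This bounds $V(0)$.

Suppose that $u[n]<1/2$, and let $j\ge1$ be the first index with $u[j]<1/2$. In Instance I, we have $\psi(u[j-1])=1$, so (A.1) gives
$$
\partial_{u[j]}\Phi\le u[j]-\chi'(u[j])\le-1/2 .
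$$
In Instance II with $j>1$, the derivative of $f$ in $v[j-1]$ is at least $D/2-D/4>0$ whenever $v[j-1]\le1/2$. Hence $\psi(v^\star[j-1])=1$, and this also holds for $j=1$. Since $\bar\chi\le0$, the same displayed inequality follows. ∎

**Scaling.** Take $n=\lfloor\tau/(16C_1C_2)\rfloor$ and replace $f$ by
$$
\frac{16C_1\epsilon^2}{L}\,f\Big(\frac{Lz}{4C_1\epsilon}\Big).
$$
This function satisfies Assumption 1, provided that $\kappa\ge4C_1/D$ in Instance II. The scaling multiplies gradients by $4\epsilon$, and it preserves linearity and the zero-respecting property. We may therefore work with the unscaled functions, the target accuracy $1/4$, and
$$
\bar\sigma=\frac{\sigma}{4\epsilon},\qquad \bar G=\frac G{4\epsilon},\qquad a=\frac{\bar\sigma N^{-1/q}}{400\,qD}.
$$

**Responses.** In Instance I, $\nabla_xf=x-(r,0)$, where
$$
r[j]=\psi(u[j-1])\chi'(u[j])+\psi'(u[j])\chi(u[j+1]).
$$
In Instance II, $\nabla_yf=-D\,(y-(r,0))$, where
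$$
r[j]=\psi(u[j])\chi'(v[j])-D^{-1}\psi'(v[j])\chi(u[j+1]).
$$
Terms involving the index $n+1$ are omitted. In both cases $|r[j]|\le C_0$ for a numerical constant $C_0\ge1$. Put $c_0=1/(4C_0)$, and write $r_s$ for the response at query $s$.

In Instance I, the *level* of query $s$ is $\operatorname{lev}(s)=\max\{j\ge0:u_s[j]>1/4\}$. Then
$$
r_s[j]=0\qquad\text{for }j>\operatorname{lev}(s)+1. \tag{A.2}
$$

**Oracles.** Each oracle replaces $(r_s,0)$ by $(\widehat r_s,\xi_s)$ and returns the other player's gradient exactly. We take $\widehat r_s=r_s$ except in Section A.3. The noise is
$$
\xi_s=\pm Z_s\,e_{i_s},
$$
with an independent fair sign and an independent uniform index $i_s\in\{1,\dots,d\}$. The size $Z_s\ge0$ is specified in each proof. Let $\mathcal E$ be the event that $i_1,\dots,i_N$ are distinct. Then $\mathbb P(\mathcal E^c)\le N^2/(2d)=1/100$.

From now on we condition on the array $A$ of the linear player.

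**Lemma A.2.** *There is a strictly lower triangular matrix $H$, determined by $A$, such that the linear player's $t$-th iterate equals $\sum_{s<t}H_{ts}(\widehat r_s,\xi_s)$. Consequently, on $\mathcal E$,*
$$
\|w_t\|\ge|H_{ts}|\,Z_s\qquad\text{for all }s,t. \tag{A.3}
$$

**Proof.** Stack the iterates as the rows of $X$, and the vectors $(\widehat r_s,\xi_s)$ as the rows of $R$. In Instance I, $X=-A(X-R)$. Since $A$ is strictly lower triangular, $X=HR$ with $H=(I+A)^{-1}A$. In Instance II, replace $A$ by $DA$. On $\mathcal E$, coordinate $i_s$ of $w_t$ equals $\pm H_{ts}Z_s$. ∎

In both instances $\|\nabla f(z_t)\|\ge\|w_t\|$. In Instance I we also have $\|\nabla\Phi(x_t)\|\ge\|w_t\|$.

### A.2 Proof of Theorem 3.1

Take $Z_s=a\min\{N,1/U_s\}$, with independent $U_s$ uniform on $(0,1)$. By Lemma C.1, the $L^p$ norm of $Z_s$ is at most $\bar\sigma/(2D)$. Both oracles therefore satisfy Assumption 2 with $k=0$.

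Set $t_0=1$. For $j\ge1$, let $t_j$ be the first time at which $u_t[j]>1/4$ in Instance I, or $v_t[j]>1/4$ in Instance II. Set $t_j=\infty$ if there is no such time. We claim that
$$
r_s[j]=0\qquad\text{for }s<\min\{t_{j-1},t_j\}.
$$
For Instance I, this follows from the formula for $r$. In Instance II, $\partial_{u[j]}f=0$ whenever $u[j]=0$ and $v[j-1]\le1/4$. A zero-respecting min-player thus keeps $u_s[j]=0$ for all $s\le t_{j-1}$, and the claim follows again.

If $t_j\le N$, Lemma A.2 now gives $t_{j-1}<t_j$ and
$$
\frac14<C_0\sum_{t_{j-1}\le s<t_j}|H_{t_j,s}| .
$$
By Lemma A.1, reaching a stationary point requires $t_{n-1}\le N$ in either instance. The intervals $[t_{j-1},t_j)$ are disjoint. With $b_s=\max_t|H_{ts}|$, reaching a stationary point therefore implies
$$
\sum_sb_s\ge S:=c_0(n-1).
$$

The numbers $b_s$ are deterministic. If their sum is less than $S$, then (3.1) holds vacuously. Otherwise, apply Lemma C.1 with $\omega_s=1$, $W=N$ and $K=3$. Together with (A.3), it gives
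$$
\max_t\|w_t\|\ge\max_sb_sZ_s\ge aS/6
$$
with probability at least $1-e^{-3}-1/100>9/10$. Undoing the scaling proves the theorem. ∎

### A.3 Proof of Theorem 3.2

**The oracle.** Use Instance I. Let $\theta=\min\{1,(4C_0/\bar\sigma)^q\}$, and let $\zeta_s$ be independent Bernoulli$(\theta)$ variables. Obtain $\widehat r_s$ from $r_s$ by multiplying coordinate $\operatorname{lev}(s)+1$, if it exists, by $\zeta_s/\theta$. This estimate is unbiased. Its error vanishes if $\theta=1$, and otherwise has $L^p$ norm at most $2C_0\theta^{-1/q}=\bar\sigma/2$.

Set
$$
\omega_s=1+\zeta_s/\theta,\qquad W=100N,\qquad Z_s=a\min\{W,\omega_s/U_s\},
$$
with independent uniform $U_s$. Since $\mathbb E\omega_s=2$, Lemma C.1 bounds the $L^p$ norm of $Z_s$ by $\bar\sigma/2$. Hence Assumption 2 holds with $k=0$. We also have $|\widehat r_s[j]|\le C_0\omega_s$. By Markov's inequality, $\sum_s\omega_s\le W$ with probability at least $49/50$.

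**Many queries per level.** Define $t_j$ as in Section A.2. If $t_n>N$, then every query has $\|\nabla\Phi\|\ge1/2$ and the conclusion holds. Otherwise $t_0<\dots<t_n\le N$, by the same argument as before. For $1\le j<n$, let $\mathcal A_j$ be the set of queries of level $j$ made before time $t_{j+1}$.

The level of a query is determined before its $\zeta_s$ is drawn. We may therefore generate the $\zeta_s$ by attaching an independent Bernoulli sequence to each level and always using its next unread entry. Let $J_j$ be the position of the first $1$ in sequence $j$.

Before time $t_{j+1}$, coordinate $j+1$ of $\widehat r_s$ can be nonzero only if $\operatorname{lev}(s)=j$ and $\zeta_s=1$. Hence $|\mathcal A_j|\ge J_j$. The $J_j$ are independent, and $\mathbb P(J_j>1/(2\theta))\ge1/2$. For $n$ above a numerical constant, Hoeffding's inequality shows that at least $n/4$ of them exceed $1/(2\theta)$, with probability at least $49/50$.

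**Large columns.** Let $b_s=(\sum_t|H_{ts}|^m)^{1/m}$ and $I_j=[t_{j-1},t_{j+1})$. Each $t\in\mathcal A_j$ has $u_t[j]>1/4$, so
$$
\sum_{s\in I_j}\omega_s|H_{ts}|\ge c_0 .
$$
Taking the $\ell_m$ norm over $t\in\mathcal A_j$ and using the triangle inequality gives
$$
\sum_{s\in I_j}\omega_sb_s\ge c_0|\mathcal A_j|^{1/m}.
$$
Each $s$ lies in at most two of the intervals $I_j$. On the event above, we therefore have
$$
\sum_s\omega_sb_s\ge S:=\frac{c_0}{16}\,n\,\theta^{-1/m}.
$$

**Prove the complexity.** Apply Lemma C.1 with $K=3$, including all the $\zeta_s$ in the initial $\sigma$-field. The exceptional events have total probability at most $\frac1{100}+\frac2{50}+e^{-3}<\frac1{10}$. Outside them, either $t_n>N$ or, by (A.3),
$$
\Big(\frac1N\sum_t\|w_t\|^m\Big)^{1/m}\ge\frac{\max_sb_sZ_s}{N^{1/m}}\ge\frac{aS}{6N^{1/m}}\gtrsim n\Big(\frac{\bar\sigma^q}N\Big)^{\frac1q+\frac1m}.
$$
Under the hypothesis on $N$, with $c$ small enough, the left side exceeds $1/4$. ∎

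### A.4 Proof of Theorem 3.3

**The oracle.** Use Instance I with $\widehat r_s=r_s$. Let all $Y_s$ and $Y'_s$ be independent copies of $a\min\{N,1/U\}$, where $U$ is uniform on $(0,1)$. Set
$$
Z_s=Y_s+\varphi_sY'_s,\qquad\varphi_s=\max\{1,\|w_s\|/\bar G\}^k .
$$
Given the query, $Z_s$ has $L^p$ norm at most $\bar\sigma\varphi_s$. Thus Assumption 2 holds with degree $k$.

The sequence $u_t$, and hence every level, is deterministic. If $\operatorname{lev}(t)\ge1$, call $s<t$ a *parent* of $t$ when $\operatorname{lev}(s)\ge\operatorname{lev}(t)-1$. By (A.2) and Lemma A.2, the sum of $|H_{ts}|$ over the parents of $t$ is at least $c_0$. Normalizing gives a probability vector $(P_{ts})_s$, supported on the parents, with
$$
|H_{ts}|\ge c_0P_{ts}. \tag{A.4}
$$

**Parameters.** Take $K=3$ for part (a) and $K=\ell_N$ for part (b). In both cases $1\le K\le\ell_N$. Put
$$
\gamma=\frac{c_0a}{\bar G},\qquad\rho=\frac{\gamma n}{4K},\qquad v_t=\frac{\|w_t\|}{\rho\bar G}.
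$$
Here $v_t$ is a scalar, unrelated to the block $v$ of Instance II. For $c$ small enough, independently of $k$, the hypothesis on $N$ gives $\gamma\ge16\,\ell_N^{1/k}(K/n)^{1-1/k}$. It follows that
$$
\rho\ge4(\ell_Nn/K)^{1/k}\ge1,\qquad\gamma\rho^{k-1}\ge16\,\ell_N. \tag{A.5}
$$

**Step 1: a query inherits the noise of its parents.** We show that, with probability at least $99/100$, every $t$ with $\operatorname{lev}(t)\ge1$ satisfies
$$
\max_sP_{ts}\varphi_sY'_s\ \ge\ \frac a{8\ell_N}\sum_sP_{ts}\varphi_s. \tag{A.6}
$$
Fix $t$ and write $\beta_s=P_{ts}\varphi_s$. This quantity is known before the $s$-th answer. For each $i<t$, the partial sum $\Sigma_i=\sum_{s\le i}\beta_s$ is therefore known before the $i$-th answer.

When $\Sigma_i>0$, condition on the history before that answer and apply Lemma C.1 to the indices $s\ge i$. Use $S=\Sigma_i/2$, with $\ell_N$ in place of $K$. Except with probability $e^{-\ell_N}$,
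$$
\sum_{s\ge i}\beta_s\ge\frac{\Sigma_i}2\quad\Longrightarrow\quad\max_s\beta_sY'_s\ge\frac{a\Sigma_i}{4\ell_N}.
$$
A union bound over the pairs $(t,i)$ costs at most $N^2e^{-\ell_N}=1/100$.

Now choose the first $i$ for which $\Sigma_i$ is at least half of $\sum_s\beta_s$. The sum over $s\ge i$ is then at least half of the total, so the premise holds. This proves (A.6).

Suppose that $\mathcal E$ and (A.6) hold. Then (A.3)–(A.5), together with $\varphi_s\ge\rho^kv_s^k$, give
$$
v_t\ge2\sum_sP_{ts}v_s^k .
$$
For every index $i$, (A.3) and (A.4) also give $v_t\ge2P_{ti}h_i$, where $h_i=c_0Y_i/(2\rho\bar G)$. Averaging the two inequalities yields
$$
v_t\ \ge\ \sum_sP_{ts}v_s^k+P_{ti}h_i\qquad\text{for all }i\text{ and all }t\text{ with }\operatorname{lev}(t)\ge1. \tag{A.7}
$$

**Step 2: unrolling to a fixed level.** Fix $j\in\{0,\dots,n-1\}$. For queries $t$ of level greater than $j$, define nonnegative vectors $\Omega^j_t$ recursively in $t$ by
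$$
\Omega^j_t=\sum_{s:\operatorname{lev}(s)=j}P_{ts}\,e_s+k\sum_{s:\operatorname{lev}(s)>j}P_{ts}\,\Omega^j_s .
$$
These vectors are deterministic and are supported on the queries of level $j$. Every parent of $t$ has level at least $j$. Since $k\ge1$, induction gives $\|\Omega^j_t\|_1\ge1$.

We claim that, for every query $i$ of level $j$,
$$
v_t-1\ \ge\ h_i\,\Omega^j_t[i]-\|\Omega^j_t\|_1. \tag{A.8}
$$
Subtract $1=\sum_sP_{ts}$ from (A.7). For parents of level $j$, use $v_s^k-1\ge-1$. For the remaining parents, use the convexity bound $v_s^k-1\ge k(v_s-1)$. This gives
$$
v_t-1\ge h_iP_{ti}-\sum_{s:\operatorname{lev}(s)=j}P_{ts}+k\sum_{s:\operatorname{lev}(s)>j}P_{ts}(v_s-1).
$$
Substituting the induction hypothesis for each $v_s-1$ proves (A.8).

**Step 3: one outlier suffices.** Fix a query $t^\star$. If $\operatorname{lev}(t^\star)<n$, then it is not stationary, by Lemma A.1. Otherwise define
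$$
b_i=\frac{\Omega^j_{t^\star}[i]}{\|\Omega^j_{t^\star}\|_1}\quad\text{when }\operatorname{lev}(i)=j<n,
$$
and set $b_i=0$ when $\operatorname{lev}(i)=n$. These weights are deterministic. Each of the $n$ levels contributes total weight one, so $\sum_ib_i=n$.

By Lemma C.1, except with probability $e^{-K}$, some $i$ satisfies $b_iY_i\ge an/(2K)$. For this index,
$$
b_ih_i\ge\frac{\gamma n}{4K\rho}=1 .
$$
Then (A.8) gives $v_{t^\star}\ge1$, and hence
$$
\|\nabla\Phi(x_{t^\star})\|\ge\|w_{t^\star}\|\ge\rho\bar G>1/4 .
$$

For part (a), condition on the output index and take it as $t^\star$. The exceptional probability is at most $2/100+e^{-3}<1/10$. For part (b), take a union bound over all $t^\star$. The exceptional probability is then at most $2/100+Ne^{-\ell_N}<1/10$. ∎

## B Missing proofs in Section 4

Write $\delta_t=\widehat g_t-\nabla f(z_t)$.

**Lemma B.1.** *Under Assumption 1, we have $\|\nabla f(z)\|^2\le6\kappa LV(z)$ for all $z$. Moreover, Algorithm 1 satisfies*
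$$
V(z_{t+1})\le V(z_t)-\frac{\|\nabla\Phi(x_t)\|^2}{36\kappa^2L}+\frac{\|\delta_t\|^2}{2L}.
$$

**Proof.** We have $\|\nabla f(z)\|\le\|\nabla\Phi(x)\|+L\|y-y^\star(x)\|$. The squares of these two terms are at most $4\kappa L(\Phi-\inf\Phi)$ and $2\kappa L(\Phi-f)$, respectively. The Cauchy–Schwarz inequality gives the first claim.

For the second claim, drop the index $t$ and put
$$
\eta=\frac1{9\kappa^2L},\qquad\alpha=\nabla\Phi(x),\qquad\beta=\nabla_yf(z),\qquad\nu=\nabla_xf(z)-\alpha .
$$
Strong concavity gives $\|\nu\|\le\kappa\|\beta\|$, and $\nabla V=(\alpha-\nu,-\beta)$. Use the smoothness of $\Phi$ and $f$, together with $2\kappa L+L/2\le1/(2\eta)$, to obtain
$$
\begin{aligned}
V(z^+)-V(z)&\le-\eta\langle\alpha-\nu,\widehat g_x\rangle+\frac\eta2\|\widehat g_x\|^2-\frac1L\langle\beta,\widehat g_y\rangle+\frac1{2L}\|\widehat g_y\|^2\\
&=\frac\eta2\big(\|2\nu+\delta_x\|^2-\|\alpha-\nu\|^2\big)+\frac1{2L}\big(\|\delta_y\|^2-\|\beta\|^2\big)\\
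&\le\frac\eta2\Big(9\|\nu\|^2+2\|\delta_x\|^2-\frac12\|\alpha\|^2\Big)+\frac1{2L}\big(\|\delta_y\|^2-\|\beta\|^2\big).
\end{aligned}
$$
Since $9\eta\|\nu\|^2\le\|\beta\|^2/L$ and $\eta\le1/(2L)$, the claim follows. ∎

### B.1 Proof of Theorem 4.1

Let $E_t$ be the event that $\sum_{s<t}\|\delta_s\|^2\le2L\Lambda$. On $E_t$, Lemma B.1 gives
$$
V(z_t)\le2\Lambda,\qquad\|\nabla f(z_t)\|^2\le12\kappa L\Lambda\le G^2 .
$$
Thus the moment bound $\sigma$ applies at $z_t$.

Put $\widetilde\delta_t=\delta_t\mathbf 1_{E_t}$, and suppose that
$$
\sum_{t\le T}\|\widetilde\delta_t\|^2\le2L\Lambda . \tag{B.1}
$$
By induction, every $E_t$ holds. Summing Lemma B.1 then gives $\sum_t\|\nabla\Phi(x_t)\|^2\le72\kappa^2L\Lambda$, and both conclusions follow. It remains to show that (B.1) fails with probability at most $1/10$.

*Case I.* Lemma C.2 gives $\mathbb E\|\widetilde\delta_t\|^p\le2\sigma^pB^{1-p}$. Since $(\sum_t\|\widetilde\delta_t\|^2)^{p/2}\le\sum_t\|\widetilde\delta_t\|^p$, Markov's inequality bounds the failure probability by $2T\sigma^pB^{1-p}/(2L\Lambda)^{p/2}$. It suffices to take
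$$
B=\big\lceil(20T)^{1/(p-1)}(\sigma/\sqrt{L\Lambda})^q\big\rceil .
$$
The stated bound follows from $N=TB$.

*Case II.* Suppose that at least three of the five means lie within distance $\lambda$ of the true gradient. Then the selected ball has radius at most $2\lambda$. It contains three of the five means, so it contains one of the accurate ones. The selected mean therefore has error at most $3\lambda$.

Put $s_0=2\sigma B^{-1/q}$. For $\lambda\ge s_0$, independence and Lemma C.2 give
$$
\mathbb P(\|\widetilde\delta_t\|>3\lambda)\le10(s_0/\lambda)^{3p}\le10(s_0/\lambda)^3 .
$$
Integrating this tail gives $\mathbb E\|\widetilde\delta_t\|^2\le189s_0^2$. By Markov's inequality, it suffices to take
$$
B=\Big\lceil\big(62\,\sigma\sqrt{T/(L\Lambda)}\big)^q\Big\rceil .
$$
The stated bound follows from $N=5TB$.

Finally, on the event (B.1), at most one tenth of the iterates have $\|\nabla\Phi(x_t)\|>\epsilon$. This proves the claim about a uniformly chosen iterate. ∎

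## C Supplementary Lemmas

**Lemma C.1.** *Let $(\mathcal F_s)$ be a filtration with finitely many steps. Suppose that each $U_s$ is $\mathcal F_s$-measurable, uniform on $(0,1)$, and independent of $\mathcal F_{s-1}$. Let $b_s\ge0$ and $\omega_s>0$ be $\mathcal F_{s-1}$-measurable. For constants $a,W>0$, put $Y_s=a\min\{W,\omega_s/U_s\}$. Then*
$$
\mathbb E[Y_s^p\mid\mathcal F_{s-1}]\le q\,a^pW^{p-1}\omega_s .
$$
*Moreover, for all $S>0$ and $K\ge1$,*
$$
\mathbb P\Big(\sum_s\omega_s\le W,\quad\sum_s\omega_sb_s\ge S,\quad\max_sb_sY_s<\frac{aS}{2K}\Big)\le e^{-K}.
$$

**Proof.** The conditional $p$-th moment of $Y_s/a$ is at most
$$
\int_0^Wp\lambda^{p-1}\frac{\omega_s}{\lambda}\,d\lambda=qW^{p-1}\omega_s .
$$

For the second claim, let $M=aS/(2K)$, and call $s$ *large* if $ab_sW\ge M$. For a large index, $b_sY_s<M$ holds exactly when $U_s>a\omega_sb_s/M$. This has conditional probability at most $\exp(-a\omega_sb_s/M)$. By successive conditioning, the product
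$$
\Pi=\prod_{s\text{ large}}\mathbf 1\{b_sY_s<M\}\exp(a\omega_sb_s/M)
$$
has expectation at most one.

On the event in the statement, the indices that are not large contribute at most $M/a\le S/2$ to $\sum_s\omega_sb_s$. Hence $\Pi\ge\exp(aS/(2M))=e^K$ on that event. Markov's inequality completes the proof. ∎

**Lemma C.2 (von Bahr–Esseen inequality; see [8]).** *Let $X_1,\dots,X_B$ be independent mean-zero random vectors in a Euclidean space, and let $p\in[1,2]$. Then*
$$
\mathbb E\Big\|\sum_{i=1}^BX_i\Big\|^p\le2\sum_{i=1}^B\mathbb E\|X_i\|^p .
$$
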